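# The exact complexity of a feasible directions method and the optimal dependence on its active set tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations that Hu's gradient projection method, with active set tolerance $\varepsilon$, needs to reach a $\delta$-KKT point. The problems considered have Lipschitz gradients and a bounded number of constraints, which satisfy a uniform linear independence condition. The worst-case count is of exact order $\varepsilon^2\delta^{-4}+\varepsilon^{-1}\delta^{-1}$. We then keep the working set and the line search, and allow any deterministic memoryless direction rule that satisfies an angle condition when the working set is empty. The best possible order is $\delta^{-2}+\varepsilon^{-1/2}\delta^{-3/2}$, and it is attained with one projection matrix per iteration. We also give a strongly convex quadratic program on which Hu's method has objective error of exact order $1/k$ from every feasible starting point outside a plane.

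**Key words.** Nonlinear constrained optimization, Feasible directions method, Gradient projection method, Iteration complexity, Lower bounds

## 1. Introduction

The gradient projection method of Rosen [1] and the feasible directions methods of Zoutendijk [2] compute a direction from some of the constraints, and leave the others to the line search. Wolfe [3] showed that a method using only the exactly active constraints may converge to a nonoptimal point. The usual remedy is to use all constraints whose slack is at most a tolerance $\varepsilon$. Hu [4] combined such a working set, selected by a determinant test (see also [5]), with an explicit direction that needs one projection matrix. The convergence theorem of [4] says that accumulation points are KKT points, and it gives no rate.

Rates are known for other methods. Under convexity assumptions, Pironneau and Polak [6] found sublinear convergence for one of Zoutendijk's procedures and proved linear convergence for two modifications. For nonconvex problems, the reference order for accuracy $\delta$ is $\delta^{-2}$. It is essentially sharp for steepest descent [7], and it is optimal for first-order methods in high dimension [8]. Li and Milz [9] recently obtained this order for approximate Fritz John points with a method of feasible directions type. To our knowledge, these works and the rest of the literature contain no bound that is sharp in the accuracy and the tolerance together.

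In this paper, we find the complexity of Algorithm A of [4], and determine how far a change of direction can improve it. Under the assumptions of Section 2, the results are as follows.

| Direction | Exact worst-case order | Theorems |
|---|---|---|
| Algorithm A of [4] | $\varepsilon^2\delta^{-4}+\varepsilon^{-1}\delta^{-1}$ | 1 and 4 |
| Best deterministic memoryless rule with the angle condition (4) | $\delta^{-2}+\varepsilon^{-1/2}\delta^{-3/2}$ | 2 and 3 |

Thus Algorithm A has optimal order exactly when $\varepsilon$ and $\delta$ are comparable. For fixed $\varepsilon$ it needs order $\delta^{-4}$ iterations, and a small change in one formula removes this loss. When $\varepsilon$ is much smaller than $\delta$, the loss factor $\delta/\varepsilon$ can be reduced to its square root, and no further within this class of rules. All lower bounds use three variables and at most two linear constraints.

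## 2. Description of Algorithms

We consider the problem

$$\min f_0(x)\quad \text{s.t.}\quad f_j(x)\le 0,\ j\in I=\{1,\dots,m\},\qquad x\in R^n, \tag{1}$$

where $m=0$ is allowed. Let $X$ be the feasible set and $x^1\in X$ the starting point. Denote

$$g_j=\nabla f_j,\qquad s_j=-f_j,\qquad X_1=\{x\in X\mid f_0(x)\le f_0(x^1)\}.$$

For $\Gamma\ge2$, the class $\mathcal P(\Gamma)$ consists of the problems and starting points, in any dimension, that satisfy three assumptions.

**H1:** $m\le\Gamma$. The gradients $g_0,\dots,g_m$ are $\Gamma$-Lipschitz on $R^n$ and have norm at most $\Gamma$ on $X_1$.

**H2:** $f_0(x^1)-\inf_X f_0\le\Gamma$.

**H3:** For $x\in X_1$, the matrix $A=(g_j(x): j\in I,\ s_j(x)\le 1/\Gamma)$ satisfies $\|Aw\|\ge\|w\|/\Gamma$ for all $w$.

Throughout, $0<\delta\le1/10$. A point $x\in X$ is a *$\delta$-KKT point* if some $\mu\ge0$ satisfies

$$\Big\|g_0(x)+\sum_{j\in I}\mu_jg_j(x)\Big\|\le\delta,\qquad \sum_{j\in I}\mu_js_j(x)\le\delta .$$

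The following scheme is that of [4], with the direction left open.

**General scheme**

**Step 0:** Choose $\varepsilon,\alpha\in(0,1)$. Set $k=1$.

**Step 1:** Let $\varepsilon_k$ be the first of $\varepsilon,\varepsilon/2,\dots$ for which $\det(A_k^TA_k)\ge\varepsilon_k$, where
$$L_k=\{j\in I\mid s_j(x^k)\le\varepsilon_k\},\qquad A_k=(g_j(x^k),\ j\in L_k).$$
The empty determinant is $1$.

**Step 2:** Compute $q^k$ by a direction rule.

**Step 3:** Let $\lambda_k$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with
$$f_0(x^k+\lambda q^k)\le f_0(x^k)+\alpha\lambda g_0(x^k)^Tq^k, \tag{2}$$
$$f_j(x^k+\lambda q^k)\le0,\quad j\in I. \tag{3}$$

**Step 4:** Put $x^{k+1}=x^k+\lambda_kq^k$, increase $k$, and return to Step 1.

A *direction rule* is any function of $g_0(x^k)$ and the pairs $(s_j(x^k),g_j(x^k))$, $j\in L_k$. It need not be continuous, and it may be chosen with knowledge of $\varepsilon,\delta,\alpha,\Gamma$. Write $q(g)$ for its value when $L_k=\emptyset$ and $g_0(x^k)=g$. For $\nu\in(0,1]$, the rule is *$\nu$-admissible* if

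$$-g^Tq(g)\ge\nu\|g\|\,\|q(g)\|>0\quad\text{for all } g\ne0. \tag{4}$$

Let $N(\varepsilon,\delta)$ be the supremum over $\mathcal P(\Gamma)$ of the number of iterates preceding the first $\delta$-KKT iterate. It is infinite if the scheme can fail to reach one. A subscript on $N$ indicates the rule.

We often omit $k$, and write $g=g_0(x^k)$ and

$$Q=(A_k^TA_k)^{-1}A_k^T,\qquad P=E_n-A_kQ,\qquad u=-Qg,$$

where $E_n$ is the identity. Then $Pg=g+A_ku$. Let $e$ be the vector of ones and $e_i$ a coordinate vector.

**Algorithm A** (Hu [4]). Fix $\theta\in(0,1)$. Let $v_j=s_j$ if $u_j>0$, and $v_j=u_j$ otherwise. Put

$$d_0=-Pg+Q^Tv,\qquad d_1=-\|d_0\|Q^Te,\qquad \Delta=-g^Td_0=\|Pg\|^2+u^Tv.$$

Stop if $d_0=0$, which is equivalent to $\Delta=0$. Otherwise take

$$q=(1-\tau)d_0+\tau d_1,\qquad 
\tau=\begin{cases}1,& g^Td_1\le-\theta\Delta,\\[2pt] \dfrac{(1-\theta)\Delta}{\Delta+g^Td_1},&\text{otherwise.}\end{cases}$$

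It follows that $0<\tau\le1$ and

$$G:=-g^Tq=\max\{\theta\Delta,\,-g^Td_1\}. \tag{5}$$

**Algorithm A′.** This is Algorithm A with $v_j=\min\{s_j,u_j\}$, the natural residual familiar from complementarity problems.

**Algorithm D.** Let $0<\zeta\le\kappa$ be small constants, depending only on $\Gamma$ and $\alpha$, which are fixed in Section 3. If $\varepsilon>\zeta^2\delta$, use Algorithm A′. Otherwise put $\ell=\kappa\sqrt{\varepsilon\delta}$ and $\Lambda=2\Gamma^3$, and choose $d$ as follows.

- *Tangent step.* If $\|Pg\|\ge\kappa\delta$ or $L_k=\emptyset$, let $d=-Pg/\|Pg\|$ (stop if $g=0$).
- *Release step.* Otherwise let $i$ be the first index minimizing $u_i$, and let $d=-Q^Te_i$.

Then take

$$q=\ell p,\qquad p=d+Q^Tb,\qquad b_j=\Lambda\ell\,(2s_j/\varepsilon-1),\quad j\in L_k. \tag{6}$$

Releasing a constraint only when $\|Pg\|$ is small goes back to Rosen [1]. The correction $b$ points inward at slack $0$ and outward at slack $\varepsilon$. It keeps a working constraint satisfied without pushing it out of the working set.

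All three rules are $1$-admissible and use one projection matrix.

## 3. Global Complexity of the Algorithms

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Gamma,\alpha,\theta$ and may change from line to line. All iterates lie in $X_1$, and H1 gives

$$|f_j(x+h)-f_j(x)-g_j(x)^Th|\le\Gamma\|h\|^2/2,\qquad 0\le j\le m. \tag{7}$$

**Lemma 1** We have $c\varepsilon\le\varepsilon_k\le\varepsilon$ and $\|Q\|\le C$. If $\varepsilon\le\Gamma^{-2\Gamma}$, then $\varepsilon_k=\varepsilon$ and $\|Q\|\le\Gamma$.

**Proof** By H3, Step 1 accepts every tolerance not exceeding $\Gamma^{-2\Gamma}$. Hence $\varepsilon_k\ge\min\{\varepsilon,\Gamma^{-2\Gamma}/2\}$. If $\varepsilon_k\le1/\Gamma$, H3 gives $\|Q\|\le\Gamma$. Otherwise $\det(A_k^TA_k)>1/\Gamma$. Since $A_k$ has at most $\Gamma$ singular values, each at most $\Gamma^{3/2}$, the smallest is at least $c$. ∎

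**Lemma 2** For Algorithms A and A′ the following hold.

(1). There is $\mu\ge0$ with $\|g+\sum\mu_jg_j\|^2\le C\Delta$ and $\sum\mu_js_j\le\Delta$.

(2). If $\Delta>0$, then

$$f_0(x^k)-f_0(x^{k+1})\ge\begin{cases}c\min\{\Delta^2/\varepsilon^2,\ \varepsilon\sqrt\Delta\}&\text{for A},\\ c\min\{\Delta,\ \varepsilon\sqrt\Delta\}&\text{for A}'.\end{cases}$$

**Proof** (1). Put $\mu_j=0$ outside $L_k$. For A we have

$$\Delta=\|Pg\|^2+\sum_{u_j\le0}u_j^2+\sum_{u_j>0}u_js_j,$$

so $\mu_j=\max\{u_j,0\}$ works. For A′ take $\mu=u-v\ge0$. Then $g+A_k\mu=Pg-A_kv$, $v_j^2\le u_jv_j$ and $\mu_js_j\le u_jv_j$.

(2). The same relations give $\|d_0\|^2\le C(\Delta+\varepsilon^2)$ for A, and $\|d_0\|^2\le C\Delta$ for A′. Each of $\Delta$, $|g^Td_1|$ and $\|q\|$ is at most $C\|d_0\|$. Both branches of the definition of $\tau$ therefore give $\tau\|d_0\|\ge c\Delta$. For $j\in L_k$,

$$g_j^Tq=(1-\tau)v_j-\tau\|d_0\|\le s_j-c\Delta .$$

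By (5) and (7), the working constraints and (2) hold whenever $\lambda\le\min\{1,c\Delta/\|d_0\|^2\}$. By Lemma 1, the other constraints hold whenever $\lambda\|d_0\|\le c\varepsilon$. Hence

$$\lambda_k\ge c\min\{1,\ \Delta/\|d_0\|^2,\ \varepsilon/\|d_0\|\}.$$

The decrease is at least $\alpha\theta\lambda_k\Delta$. Now insert the bounds on $\|d_0\|$, treating $\Delta\ge\varepsilon^2$ and $\Delta<\varepsilon^2$ separately for A. ∎

**Theorem 1** On $\mathcal P(\Gamma)$,

$$N_A\le C(\varepsilon^2\delta^{-4}+\varepsilon^{-1}\delta^{-1}),\qquad N_{A'}\le C(\delta^{-2}+\varepsilon^{-1}\delta^{-1}).$$

**Proof** By Lemma 2(1), $\Delta\ge c\delta^2$ at every iterate that is not a $\delta$-KKT point. Apply Lemma 2(2) and H2. ∎

We turn to Algorithm D with $\varepsilon\le\zeta^2\delta$, and consider only iterations before the first $\delta$-KKT point. In Lemmas 3 and 4, the constants $c,C$ do not depend on $\kappa,\zeta$. We take first $\kappa$ and then $\zeta$ small enough for the finitely many inequalities used there. In particular,

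$$\varepsilon_k=\varepsilon,\quad \varepsilon\le\ell\le\kappa\zeta\delta,\quad \Lambda\ell^2\le\varepsilon/10,\quad \|p-d\|\le C\ell,\quad \|p\|\le2\Gamma .$$

Thus the error in (7) for a step $tp$ is at most $\Lambda t^2$. Put $t_k=\lambda_k\ell$, so that $x^{k+1}=x^k+t_kp^k$.

**Lemma 3** (1). In a release step, $u_i\le-\delta/(2\Gamma^2)$.

(2). $f_0(x^k)-f_0(x^{k+1})\ge\alpha\kappa\delta t_k/2$.

(3). Every $j\in L_k$ that is not released belongs to $L_{k+1}$, and its slack changes by at most $2\Lambda\ell t_k$. The slack of a released index increases by $t_k$, up to an error of at most $2\Lambda\ell t_k$.

(4). If $t_k<\ell$, there is $j\notin L_k$, called a *blocking index*, with

$$g_j(x^k)^Tp^k>0,\qquad s_j(x^k)\le Ct_k,\qquad s_j(x^{k+1})\le0.6\,s_j(x^k).$$

In every iteration, $t_k\ge c\varepsilon$.

**Proof** (1). Otherwise $\mu_j=\max\{u_j,0\}$ gives a residual of at most $\kappa\delta+\delta/2\le\delta$, and $\sum\mu_js_j\le C\varepsilon\le\delta$. Then $x^k$ would be a $\delta$-KKT point.

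(2). We have $g^Td=-\|Pg\|$ in a tangent step and $g^Td=u_i$ in a release step. In both cases $g^Td\le-\kappa\delta$, so $g^Tp\le-\kappa\delta/2$. Since $\Lambda\ell\le(1-\alpha)\kappa\delta/2$, every step $tp$ with $0<t\le\ell$ satisfies (2).

(3). Let $0<t\le\ell$ and $\rho=2\Lambda\ell t/\varepsilon\le1$. If $j\in L_k$ is not released, then $g_j^Tp=b_j$, and (7) gives

$$(1-\rho)s_j\le s_j(x^k+tp)\le(1-\rho)s_j+\rho\varepsilon .$$

For a released index, add $t$ to both bounds. This proves (3), and also shows that no trial step violates a working constraint.

(4). The trial step $2t_k\le\ell$ was rejected, so it violates some $j\notin L_k$. Write $s=s_j(x^k)>\varepsilon$. Then

$$2t_kg_j^Tp>s-\Lambda\ell^2\ge0.9s .$$

Hence $g_j^Tp>0$, $s\le Ct_k$, and $s_j(x^{k+1})\le0.55s+\Lambda\ell^2/4\le0.6s$. The last assertion follows from $s>\varepsilon$ and $\ell\ge\varepsilon$. ∎

Call a set of consecutive iterations with $\sum t_k\le\kappa\delta$ a *stage*. The next lemma shows that a constraint which leaves the working set does not return in the same stage. The argument is in the spirit of the analysis of Rosen's method in [10].

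**Lemma 4** The working set changes at most $2m+1$ times in a stage.

**Proof** It suffices to show that at most one iteration of the stage loses an index. Let $r$ be the first such iteration. By Lemma 3, it is a release step and loses only its released index $i$. Put $\bar u=u^r$.

The iterates of the stage are within $2\Gamma\kappa\delta$ of one another. So at each of them,

$$\Big\|g_0(x^k)+\sum_{j\in L_r}\bar u_jg_j(x^k)\Big\|\le C\kappa\delta,\qquad s_i(x^k)\le\varepsilon+C\kappa\delta\le1/\Gamma. \tag{8}$$

Suppose that $k>r$ is in the stage, $i\notin L_k$, and $L_k\supseteq L_r\setminus\{i\}$. These two conditions on $L_k$ hold for $k=r+1$. Applying $P_k$ to the vector in (8) gives

$$P_kg_0=|\bar u_i|P_kg_i+w,\qquad\|w\|\le C\kappa\delta .$$

By H3, $\|P_kg_i\|\ge1/\Gamma$, so the first term has norm at least $\delta/(2\Gamma^3)$. For small $\kappa$, this norm is at least $3\|w\|$, and $\|P_kg_0\|\ge\kappa\delta$. Iteration $k$ is therefore a tangent step, and

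$$g_i^Td=-\frac{(P_kg_i)^TP_kg_0}{\|P_kg_0\|}\le-\frac1{2\Gamma}.$$

Consequently $s_i(x^{k+1})\ge s_i(x^k)+t_k(1/(2\Gamma)-C\ell)>\varepsilon$, and $L_{k+1}\supseteq L_k$. By induction, no further index is lost. ∎

**Theorem 2** On $\mathcal P(\Gamma)$, $\ N_D\le C(\delta^{-2}+\varepsilon^{-1/2}\delta^{-3/2})$.

**Proof** The numbers $\kappa,\zeta$ are now fixed, and constants may depend on them. If $\varepsilon>\zeta^2\delta$, use Theorem 1.

Otherwise, Lemma 3(2) gives $\sum t_k\le C/\delta$. Since $t_k\le\kappa\delta/2$, the iterations split into at most $C\delta^{-2}$ stages. By Lemma 4, each stage splits into at most $2m+2$ runs with a constant working set. It remains to bound the number of iterations in a run by $C\sqrt{\delta/\varepsilon}$.

Fix a run with working set $L$, and discard its last iteration.

*Full steps.* At most $\kappa\delta/\ell=\sqrt{\delta/\varepsilon}$ iterations have $t_k=\ell$.

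*Release steps.* Let $R$ be the sum of $t_k$ over the release steps of the run. The sum $\sum_{j\in L}s_j$ stays in $[0,m\varepsilon]$. By Lemma 3(3),

$$R\le m\varepsilon+2m\Lambda\ell\kappa\delta\le C\ell. \tag{9}$$

Since $t_k\ge c\varepsilon$, there are at most $C\sqrt{\delta/\varepsilon}$ release steps.

*Blocked tangent steps.* Classify these by a blocking index $j$ and by the level $S\in\{\varepsilon,\frac54\varepsilon,(\frac54)^2\varepsilon,\dots\}$ with $S<s_j(x^k)\le\frac54S$. Since $S\le C\ell$, at most $C(1+\log(\delta/\varepsilon))$ levels occur.

Let $k<k'$ be successive members of one class. Then $s_j(x^{k+1})\le\frac34S$ and $s_j(x^{k'})>S$, so $s_j$ rises by at least $S/4$ in between. Put $T=\sum_{k\le l<k'}t_l$, and let $R'$ be the part of this sum due to release steps.

A release step $l$ raises $s_j$ by at most $Ct_l$. Consider a tangent step $l$ with $k<l<k'$. By H1 and H3,

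$$\|P_lg_0(x^l)-P_kg_0(x^k)\|\le C\|x^l-x^k\|\le CT .$$

Both projected gradients have norm at least $\kappa\delta$, so $\|p^l-p^k\|\le C(T/\delta+\ell)$. Since $g_j(x^k)^Tp^k>0$, step $l$ raises $s_j$ by at most $Ct_l(T/\delta+\ell)$. Summing, we get

$$S/4\le C(T^2/\delta+T\ell+R').$$

If $T\ell\ge cS$, then $T\ge c\sqrt{S/\delta}\ge c\sqrt{S\delta}$, because $\ell\le\sqrt{S\delta}$. Hence in every case

$$T\ge c\sqrt{S\delta}\quad\text{or}\quad R'\ge cS .$$

The intervals $[k,k')$ of one class are disjoint. By (9) and the length of a stage, the class has at most $1+C\sqrt{\delta/S}+C\ell/S$ members. Summing over $j$ and the geometric sequence of levels gives at most $C\sqrt{\delta/\varepsilon}$ blocked tangent steps. ∎

## 4. Linear Constraints: Lower Bounds

To make linear functions bounded below, we use

$$\chi(t)=\begin{cases}t,&t\ge-1,\\ t+(t+1)^2/2,&-2\le t\le-1,\\ -3/2,&t\le-2.\end{cases}$$

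This function is convex, $0\le\chi'\le1$, and $\chi'$ is $1$-Lipschitz.

We first show that the order in Theorem 2 is optimal. As in [7], we prescribe the iterates and then interpolate an objective. The iterates come from two nearby gradients at which the given rule must turn.

**Theorem 3** There is an absolute constant $\Gamma_0$ such that, for $\Gamma\ge\Gamma_0$, every $\nu$-admissible rule satisfies

$$N(\varepsilon,\delta)\ge c(\nu)\,(\delta^{-2}+\varepsilon^{-1/2}\delta^{-3/2}),\qquad c(\nu)>0.$$

Problems in $R^3$ with no constraints, or with two orthogonal linear constraints, suffice.

**Proof** Put

$$M_0=\lceil16/\nu\rceil,\quad M=\max\{M_0,\lfloor\sqrt{\delta/\varepsilon}\rfloor\},\quad B=3600M_0^3/\nu^2,$$

and, in this proof, let

$$\ell=B\delta/M,\qquad K=1+\lfloor1/(18\delta\ell)\rfloor .$$

Since $K\ge M/(18B\delta^2)$, it suffices to prove $N\ge K$.

Let $\Sigma$ be the sphere $\|g\|=2\delta$ in $R^3$. If $\|q(g)\|\le6\ell$ for some $g\in\Sigma$, take the unconstrained objective $\chi(g^Tx)$ and $x^1=0$. Its gradient equals $g$ at the first $K$ iterates. If $\delta\ell>1$, then $K=1$ and the same example works with any $g\in\Sigma$. So assume that $\delta\ell\le1$ and that $\|q(g)\|>6\ell$ on $\Sigma$.

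*Two nearby gradients.* Take $g'\in\Sigma$ and $g''=2\delta q(g')/\|q(g')\|$. By (4), the angle between $q(g')$ and $q(g'')$ exceeds $\pi/2$. Divide a shortest arc of $\Sigma$ from $g'$ to $g''$ into $M$ equal parts. By the triangle inequality for angles, two consecutive division points $a_1,a_2$ satisfy

$$D:=\|a_1-a_2\|\le2\pi\delta/M\le0.4\nu\delta,\qquad \vartheta:=\angle(q(a_1),q(a_2))\ge\pi/(2M).$$

Let $\hat q_i=q(a_i)/\|q(a_i)\|$. By (4), $-a_1^T(\hat q_1+\hat q_2)\ge4\nu\delta-D\ge2\nu\delta$. Thus $2\cos(\vartheta/2)=\|\hat q_1+\hat q_2\|\ge\nu$. Since $\sin(\vartheta/2)\ge1/(2M)$, we obtain $\sin\vartheta\ge\nu/(2M)$.

*The iterates.* Multiply $q(a_1)$ and $q(a_2)$ by powers of $\frac12$ to obtain trial steps $h_1,h_2$ with

$$\ell/2<\|h_1\|\le\ell,\qquad3\ell<\|h_2\|\le6\ell .$$

Then $H=h_1+h_2$ satisfies $\frac23\|h_2\|\le\|H\|\le\frac43\|h_2\|$. In the plane of $h_1,h_2$, choose a unit vector $\xi\perp H$ with $W:=\xi^Th_1=-\xi^Th_2>0$. We have

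$$W=\frac{\|h_1\|\|h_2\|\sin\vartheta}{\|H\|}\ge\frac{\nu\ell}{6M}. \tag{10}$$

Extend $a_k,h_k$ with period two, and define

$$x^1=0,\quad x^{k+1}=x^k+h_k,\qquad F_1=0,\quad F_{k+1}=F_k+a_k^Th_k .$$

Distinct points $x^k$ are more than $\ell/2$ apart, and $\xi^Tx^k$ alternates between $0$ and $W$.

*The objective.* Let $\bar a=a_1+((a_2-a_1)^Th_2)H/\|H\|^2$. Then $\bar a^TH=a_1^Th_1+a_2^Th_2$ and $\|\bar a-a_1\|\le\frac32D$. Hence

$$\|\bar a\|\le3\delta,\qquad\|a_k-\bar a\|\le3D,\qquad|F_k-\bar a^Tx^k|\le2D\ell,$$

and $\bar a^Tx^k\ge-1$ for $k\le K$. Fix a smooth function $\psi:R^3\to[0,1]$ that equals $1$ near $0$ and is supported in the ball of radius $\frac14$. Put

$$\Psi(x)=\sum_{k\le K}\psi\Big(\frac{x-x^k}{\ell}\Big)\big[F_k-\bar a^Tx^k+(a_k-\bar a)^T(x-x^k)\big],$$

$$f_0(x)=\chi(\bar a^Tx)+\Psi(x)+\tfrac12\operatorname{dist}(\xi^Tx,[0,W])^2 .$$

The terms of $\Psi$ have disjoint supports. So $|\Psi|\le3D\ell$, and $\|\nabla^2\Psi\|$ is at most an absolute constant times $D/\ell\le1$. It follows that $f_0\ge-3$ and that $g_0$ has an absolute Lipschitz constant $C_0$. On $\{f_0\le0\}$ we then have $\|g_0\|^2\le2C_0(f_0-\inf f_0)\le6C_0$. Thus $f_0$ meets H1 and H2 with an absolute constant.

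By construction, $f_0(x^k)=F_k$ and $g_0(x^k)=a_k$ for $k\le K$. In particular, the step $h_k$ satisfies (2) for $k<K$. It remains to make the line search reject the longer steps $th_k$, $t=2,4,\dots$.

*Case 1: $M=M_0$.* Use no constraints. By (10), $W^2\ge100\delta\ell$. The distance from $\xi^T(x^k+th_k)$ to $[0,W]$ is $(t-1)W\ge tW/2$. Therefore

$$f_0(x^k+th_k)-f_0(x^k)\ge t^2W^2/8-18t\delta\ell-6D\ell\ge t(W^2/4-20\delta\ell)>0 .$$

So the scheme generates $x^1,\dots,x^K$. The gradient has norm $2\delta$ at each of them.

*Case 2: $M>M_0$.* Now $M^2\le\delta/\varepsilon$, and (10) gives $W\ge600\varepsilon$. Let $\eta$ be a unit normal to the plane of $h_1,h_2$ with $a_1^T\eta\ge0$. Impose

$$f_1(x)=(\eta+\xi)^Tx-\tfrac32W\le0,\qquad f_2(x)=(\eta-\xi)^Tx-\tfrac12W\le0 .$$

The normals are orthogonal and have length $\sqrt2$, so H3 holds. At each $x^k$ both slacks are at least $W/2>\varepsilon$, so $L_k=\emptyset$. For $t\ge2$, the number $\xi^T(x^k+th_k)$ is at least $2W$ or at most $-W$, so (3) fails. The scheme again generates $x^1,\dots,x^K$.

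Finally, a nonzero vector $w=\mu_1g_1+\mu_2g_2$ with $\mu\ge0$ makes an angle of at most $\pi/4$ with $\eta$. It therefore makes an angle of at least $\pi/4$ with $-a_1$. So for all $\mu\ge0$,

$$\|a_k+w\|\ge\sqrt2\,\delta-D>\delta ,$$

and none of these iterates is a $\delta$-KKT point. ∎

Algorithm A has a further source of slowness: $v_j$ jumps from $0$ to $s_j$ when $u_j$ becomes positive. We construct problems on which this jump affects every iteration. Put $\gamma=(1-\theta)/2$ and $\sigma=\gamma^4\varepsilon/10$. For $x=(z,y_1,y_2)$, consider

$$\begin{array}{ll}\min&\varphi(z)+V(y),\qquad V(y)=\gamma^2y_1^2/4+y_2^2/2,\\ \text{s.t.}&\gamma(y_1-\sigma)\le0,\qquad\gamma y_2-4\sigma\le0,\end{array} \tag{11}$$

where $\varphi$ is convex and $\varphi'$ is $1$-Lipschitz. From now on, denote

$$p=\varphi'(z),\qquad w=-\nabla V(y)=(-\gamma^2y_1/2,\,-y_2),\qquad\Omega=\{x\mid |p|,|y_1|,|y_2|\le\sigma\}.$$

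Every determinant in Step 1 is at least $\gamma^4$, so $\varepsilon_k\ge\min\{\varepsilon,\gamma^4/2\}\ge5\sigma$. In $\Omega$ we therefore have $L_k=\{1,2\}$ and $u=w/\gamma$. Algorithm A gives $d_0=(-p,b_1,b_2)$, where

$$b_1=\sigma-y_1\in[\sigma,2\sigma]\ \text{ if }w_1>0,\qquad b_2=4\sigma/\gamma-y_2\ge4\sigma/\gamma\ \text{ if }w_2>0,$$

and $b_j=w_j/\gamma^2$ if $w_j\le0$. With $\omega=\tau\|d_0\|/\gamma$, we have

$$\Delta=p^2+w_1b_1+w_2b_2,\qquad q=(-(1-\tau)p,\,r_1,\,r_2),\qquad r_j=(1-\tau)b_j-\omega .$$

Each term of $\Delta$ is nonnegative. If $\tau<1$, then $G=\theta\Delta$, which means $\omega(w_1+w_2)=(2\gamma-\tau)\Delta$. Consequently

$$\tau<\gamma\ \Longrightarrow\ \omega(w_1+w_2)\ge\gamma\Delta>0. \tag{12}$$

**Lemma 5** Apply Algorithm A to (11). Suppose that $x^k\in\Omega$ and $y_1^k<0$, and put $E=p^2+\sigma\|y^k\|$. With constants depending only on $\alpha,\theta$, the following hold.

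(1). $\|d_0\|\ge\sigma$, $\|r\|\ge\sigma/3$ and $y_1^{k+1}<0$.

(2). $cE/\sigma^2\le\lambda_k\le CE/\sigma^2$.

(3). $V(y^{k+1})\le(1-c)V(y^k)+Cp^4/\sigma^2$, where $0<c<1$.

**Proof** (1). We have $\|d_0\|\ge b_1\ge\sigma$ and $|b_1-b_2|\ge\sigma$. If $\tau\le\frac12$, then $|r_1-r_2|\ge\sigma/2$. If $\tau>\frac12$, then $\omega\ge b_1$, so $r_1\le-b_1/2$. In both cases $\|r\|\ge\sigma/3$.

By convexity of $\varphi$, $f_0(x^k+\lambda q)-f_0(x^k)\ge-\lambda G+\lambda^2V(r)$. Hence

$$\lambda_k\le G/V(r). \tag{13}$$

The inequality $y_1^{k+1}<0$ is clear if $r_1\le0$. Let $r_1>0$. Then $\omega<b_1\le\|d_0\|$, so $\tau<\gamma$. Thus (12) applies, and (13) gives $\lambda_kr_2^2\le2\Delta$.

If $w_2\le0$, then $\omega w_1\ge\gamma\Delta\ge\gamma w_1b_1$ and $r_2\le-\omega$. Therefore

$$\lambda_k\le\frac{2\Delta}{\omega^2}\le\frac{2w_1}{\gamma\omega}\le\frac{2w_1}{\gamma^2b_1}.$$

If $w_2>0$, then $b_2\ge2b_1/\gamma$, so $\gamma\Delta\le b_1(w_1+w_2)\le b_1w_1+\gamma\Delta/2$. Also $r_2\ge b_2/2-b_1\ge b_1$. Therefore

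$$\lambda_k\le\frac{2\Delta}{b_1^2}\le\frac{4w_1}{\gamma b_1}\le\frac{2w_1}{\gamma^2b_1}.$$

In both cases $\lambda_kr_1<\lambda_kb_1\le2w_1/\gamma^2=|y_1^k|$, so $y_1^{k+1}<0$.

(2). In $\Omega$ we have $\|d_0\|,\|q\|\le C\sigma$, so (5) gives $G\le CE$. Conversely,

$$G\ge\theta\Delta\ge\theta\big(p^2+\sigma w_1+\sigma\max\{w_2,0\}\big).$$

If $w_2<-2w_1$, then also $G\ge-g^Td_1=\|d_0\|\,|w_1+w_2|/\gamma\ge\sigma|w_2|$. Together these give $G\ge cE$.

The upper bound on $\lambda_k$ now follows from (13) and part (1). Every $\lambda\le1$ is feasible, since both constraints are linear and $g_j^Tq\le s_j$. Inequality (2) holds for $\lambda\le2(1-\alpha)G/\|q\|^2$. Since $E\le3\sigma^2$, the lower bound follows.

(3). By convexity, $\varphi$ decreases by at most $\lambda_kp^2$. So inequality (2) and part (2) give

$$V(y^{k+1})-V(y^k)\le-\alpha\lambda_kG+\lambda_kp^2\le\frac{-cE^2+CEp^2}{\sigma^2}\le\frac{-c'E^2+C'p^4}{\sigma^2}.$$

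Finally, $E^2/\sigma^2\ge\|y^k\|^2\ge V(y^k)$. ∎

**Theorem 4** For each $\theta\in(0,1)$ there is $\Gamma_1(\theta)$ such that, for $\Gamma\ge\Gamma_1(\theta)$,

$$N_A(\varepsilon,\delta)\ge c(\alpha,\theta)\,(\varepsilon^2\delta^{-4}+\varepsilon^{-1}\delta^{-1}),\qquad c(\alpha,\theta)>0.$$

**Proof** Here constants depend only on $\alpha,\theta$. Theorem 3 gives $N_A\ge c\delta^{-2}$. So it suffices to obtain the first term when $\delta/\varepsilon$ is small, and the second when $\varepsilon/\delta$ is small. Both examples below have orthogonal constraint normals of fixed length, and they belong to $\mathcal P(\Gamma)$ once $\Gamma$ is large in terms of $\theta$.

*The first term.* In (11), take $\varphi(z)=\chi(2\delta z)$ and $x^1=(0,-\delta^2/\sigma,0)$. Then $0\le p\le2\delta$. If $\delta/\sigma$ is small enough, Lemma 5 gives by induction

$$y_1^k<0,\qquad V(y^k)\le C\delta^4/\sigma^2,\qquad x^k\in\Omega .$$

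Hence $E\le C\delta^2$ and $\lambda_k\le C\delta^2/\sigma^2$. The quantity $2\delta z$ falls by at most $C\delta^4/\sigma^2$ per iteration. While $2\delta z\ge-1$, we have $\partial f_0/\partial z=2\delta$. As the constraints do not involve $z$, such a point is not a $\delta$-KKT point. Thus $N_A\ge c\varepsilon^2\delta^{-4}$.

*The second term.* Put $\rho=2\delta/\sqrt{\theta(2-\theta)}$ and $a=(1-\theta)\rho$, so that $\rho^2=4\delta^2+a^2$. Consider

$$\min\ \chi(2\delta z)+a(y_1+y_2)\quad\text{s.t.}\quad-y_1\le0,\quad-y_2\le0 .$$

For small $\varepsilon/\delta$, there is $\bar\lambda\in\{1,\frac12,\dots\}$ with $\beta:=\bar\lambda a/(2-\theta)\in(\varepsilon,2\varepsilon]$. At a point $(z,0,\beta)$ with $2\delta z\ge-1$, the working set is $\{1\}$, and

$$d_0=(-2\delta,0,-a),\quad d_1=(0,\rho,0),\quad\tau=\frac{1-\theta}{2-\theta},\quad q=\frac{(-2\delta,a,-a)}{2-\theta}.$$

Every $\lambda>\bar\lambda$ is infeasible. The step $\bar\lambda$ leads to $(z-2\delta\beta/a,\beta,0)$, and it satisfies (2) as long as it stays in the region $2\delta z\ge-1$, where $f_0$ is linear. The two constraints then exchange roles. Starting from $(0,0,\beta)$, the quantity $2\delta z$ falls by $4\delta^2\beta/a\le C\varepsilon\delta$ per iteration in this region. As before, this gives $N_A\ge c/(\varepsilon\delta)$. ∎

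## 5. A Quadratic Example

The problems in Section 4 depend on $\delta$. We finish with a single problem on which Algorithm A is slow from almost every starting point.

**Theorem 5** Fix any $\varepsilon,\alpha,\theta\in(0,1)$, and take $\varphi(z)=z^2/4$ in (11). This is a strongly convex quadratic program whose solution $0$ is an interior point of $X$. From every feasible $x^1$ with $z^1\ne0$, Algorithm A generates an infinite sequence converging to $0$. For all large $k$,

$$\frac ck\le f_0(x^k)\le\frac Ck,\qquad\|x^{k+1}-x^k\|\ge\frac ck,\qquad\|d_0^k\|\ge\sigma ,$$

where $c,C$ depend on $\varepsilon,\alpha,\theta$ and $x^1$.

**Proof** The constraints do not involve $z$, so for every working set

$$z^{k+1}=\big(1-\lambda_k(1-\tau_k)/2\big)z^k\ne0. \tag{14}$$

Hence the algorithm never stops. The problem belongs to some $\mathcal P(\Gamma)$. Strong convexity of the Lagrangian, with the multipliers of Lemma 2(1), gives

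$$f_0(x^k)\le\sum\mu_js_j+C\Big\|g+\sum\mu_jg_j\Big\|^2\le C\Delta_k. \tag{15}$$

Since $\Delta_k$ is bounded, Lemma 2(2) yields $f_0(x^{k+1})\le f_0(x^k)-cf_0(x^k)^2$. Therefore $f_0(x^k)\le C/k$, $x^k\to0$, and $x^k\in\Omega$ for all $k\ge k_0$, say. By (14), $\sum\lambda_k=\infty$.

Suppose that $y_1^k\ge0$ for all $k\ge k_0$. Then $b_1=-y_1^k/2$, and

$$y_1^{k+1}=\big(1-\lambda_k(1-\tau_k)/2\big)y_1^k-\lambda_k\omega_k .$$

We claim that $\omega\ge|p|=|z|/2$. If $\tau\ge\gamma$, then $\omega\ge\|d_0\|\ge|p|$. Otherwise (12) gives $w_2>0$ and $\omega\ge\gamma b_2\ge4\sigma\ge|p|$. Using (14), we get

$$y_1^{k+1}/|z^{k+1}|\le y_1^k/|z^k|-\lambda_k/2 ,$$

which contradicts $\sum\lambda_k=\infty$. Thus $y_1^k<0$ for some $k\ge k_0$, and by Lemma 5(1) for all later $k$.

By Lemma 5(2), $\lambda_k\to0$, so $z^{k+1}/z^k\to1$. Lemma 5(3) then shows that $V(y^k)/(z^k)^4$ is bounded. Hence $c(z^k)^2\le\lambda_k\le C(z^k)^2$. Now (14) gives $(z^{k+1})^{-2}\le(z^k)^{-2}+C$, so $(z^k)^2\ge c/k$. This proves the lower bound on $f_0(x^k)$. The other two assertions follow from Lemma 5(1). ∎

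**Remark 1** In this example the path has infinite length, and $d_0^k$ does not tend to $d_0(0)=0$. So the limit $d_0^k\to d_0^*$ asserted in [4, (13)] can fail, although the iterates do converge to the KKT point. On the same problem, (15) and Lemma 2(2) show that Algorithm A′ converges linearly.

**Remark 2** Our bounds count iterations, and we have not optimized the dependence of the constants on $\Gamma$. Algorithm D uses $\delta$ and $\Gamma$. Theorem 3 concerns the scheme of Section 2. It does not cover rules with memory or randomization, other line searches, or directions that use constraints outside the working set.

## References

[1] J.B. Rosen. The gradient projection method for nonlinear programming, Part I: Linear constraints. Journal of the Society for Industrial and Applied Mathematics, 8(1960):181-217.

[2] G. Zoutendijk. Methods of Feasible Directions. Elsevier, Amsterdam, 1960.

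[3] P. Wolfe. On the convergence of gradient methods under constraint. IBM Journal of Research and Development, 16(1972):407-411.

[4] C. Hu. A feasible directions method on combining feasibility with descent for nonlinear constrained optimization. Advanced Modeling and Optimization, 14, no. 3 (2012).

[5] Z.Y. Gao, G.P. He and F. Wu. The algorithm of sequential system of linear equation for arbitrary initial point. Science in China (Series A), 27(1997):24-33.

[6] O. Pironneau and E. Polak. Rate of convergence of a class of methods of feasible directions. Memorandum ERL-M301, University of California, Berkeley, 1971.

[7] C. Cartis, N.I.M. Gould and Ph.L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM Journal on Optimization, 20(2010):2833-2852.

[8] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 184(2020):71-120.

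[9] D. Li and J. Milz. A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842, 2026.

[10] D.Z. Du and X.S. Zhang. A convergence theorem of Rosen's gradient projection method. Mathematical Programming, 36(1986):135-144.
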